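# Critical Levels for the Chi-Squared Approximation in Supersmooth Deconvolution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For supersmooth errors with exponent $\lambda>1$ and the usual band-limited kernels, the integrated square distance between the deconvolution estimator and its mean is known to be asymptotically a multiple of a chi-squared variable with 2 d.f. We determine how far this limit theorem can be turned into an inequality. Fix a level below a certain critical level. Then, for all large $n$, the chi-squared tail is an upper bound without error term, simultaneously for all smaller levels and all distributions of the signal. For every level above the critical one we construct counterexamples. The critical level is about $0.2847$ if the integrated variance stays bounded, and it falls along an explicit curve to $e^{-2}$ for very small bandwidths. We also show that no choice of scale makes the chi-squared approximation more accurate than order $h^{2\lambda-2}+1/n$, where $h$ is the bandwidth.

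*Key words:* conservative test, deconvolution, extremal probabilities, integrated square error, large deviations, saddlepoint approximation

## 1. Introduction

Suppose that we observe i.i.d. variables $X_k=Z_k+\epsilon_k$, $k=1,\dots,n$. The signal $Z_k$ has an unknown distribution $F$, and the error $\epsilon_k$ is independent of it and has a known density $\psi$. Write $g$ for the density of $X_k$, and $\Phi_g(t)=\int e^{itx}g(x)\,dx$ for its Fourier transform. Given a kernel $K$ and a bandwidth $h$, the estimator of Stefanski & Carroll (1990) is

$$\hat f_n(x)=\frac1{2\pi n}\sum_{k=1}^n\int e^{it(X_k-x)}\frac{\Phi_K(ht)}{\Phi_\psi(t)}\,dt .$$

Its mean is $K_h*F$, where $K_h=K(\cdot/h)/h$. We are concerned with

$$T_n=\int(\hat f_n-K_h*F)^2(x)\,dx\qquad\text{and}\qquad m_n=\frac1{\pi n}\int_0^{1/h}\frac{\Phi_K(ht)^2}{|\Phi_\psi(t)|^2}\,dt .$$

The constant $m_n$ does not involve $F$. The errors are supersmooth:

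$$|\Phi_\psi(t)|\sim C_\psi|t|^{\lambda_0}e^{-|t|^\lambda/\mu},\qquad |t|\to\infty. \tag{1}$$

Holzmann & Boysen (2006) considered $\lambda>1$ and a fixed $F$ with square-integrable density such that $EX_1^2<\infty$. They proved that $T_n/m_n$ converges in law to $\chi^2_2/2$, that is,

$$P_F(T_n>xm_n)\to e^{-x},\qquad n\to\infty,\ h\to0, \tag{2}$$

and they suggested basing goodness-of-fit tests on this. Related limit theorems are due to van Es & Uh (2005) for the pointwise error and to van Es & Gugushvili (2008a) for the supremum distance. These results, too, concern one $F$ at a time and give no bound on the error.

A confidence set, or a test of a composite hypothesis, needs control over all $F$ at once. Multiple testing needs control at very small levels. The strongest statement of this kind that one could hope to get from (2) is

$$P_F(T_n>xm_n)\le e^{-x}\qquad\text{for all }F\text{ and all }x\ge x_0. \tag{3}$$

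We show that (3) is true for large $n$, and we find the infimum of the admissible $x_0$. If $\lambda>1$ and $m_n$ is bounded, this infimum is the positive root $x_*=1.2564\ldots$ of

$$e^x=1+2x,$$

which corresponds to the level $e^{-x_*}\approx0.2847$. For very small bandwidths a second obstruction appears, and the infimum rises to $2$. Both obstructions are exhibited by examples. Inequality (3) holds although the convergence in (2) is neither uniform in $F$ nor fast. For normal errors and bounded $m_n$, its error is at least of order $1/\log n$.

The closest earlier inequalities are of two kinds. Székely & Bakirov (2003) showed that $\chi_1^2$ has the largest tail among non-negative Gaussian quadratic forms of mean one, at levels up to about $0.215$. For weighted sums of gamma variables see Bock *et al.* (1987), Roosta-Khorasani & Székely (2015) and Yu (2017). Such results apply to the limit laws of $T_n$, and we use their method in lemma 3. They cannot give (3), because they do not determine the sign of the approximation error or cover levels tending to zero. Comparisons of non-Gaussian sums with Gaussian tails, such as those of Pinelis (1994) and Chasapis *et al.* (2021), do cover all levels. But they require symmetric summands and lose a constant factor. Here the summands need not be symmetric, and the factor is one.

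Section 2 contains the results and their proofs. Section 3 shows by two examples that the exact constant $m_n$ and a lower bound on $n$ are both needed.

## 2. Tail bounds for the integrated square error

**Assumption 1.** $\Phi_\psi$ has no real zeros and satisfies (1) with $C_\psi,\lambda,\mu>0$ and $\lambda_0\in\mathbb R$.

**Assumption 2.** $\Phi_K$ is real, even, bounded and zero outside $[-1,1]$, and $\Phi_K(0)=1$. For some $A>0$ and $\beta\ge0$ we have $\Phi_K(1-t)\sim At^\beta$ as $t\searrow0$.

Nothing is assumed about $F$.

Let $\nu_h$ be the probability measure on $(0,1/h)$ with density proportional to $\Phi_K(ht)^2|\Phi_\psi(t)|^{-2}$, and let $H$ be the complex Hilbert space $L_2(\nu_h)$. The function $\xi_k(t)=e^{itX_k}$ is a unit vector of $H$. We drop the index $k$ for a generic observation. By Parseval's identity,

$$Q:=\frac{T_n}{m_n}=\|S\|^2,\qquad S=\frac1{\sqrt n}\sum_{k=1}^nY_k,\qquad Y_k=\xi_k-E\xi_k .$$

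The positive operator $\Sigma w=E[\langle w,\xi\rangle\xi]$ has trace one. Let $a_1\ge a_2\ge\dots$ be its eigenvalues, with orthonormal eigenvectors $e_1,e_2,\dots$, and put

$$\delta=\delta(F,h)=1-a_1 .$$

Let $\delta_h$ be the value of $\delta$ when $Z=0$. We shall see in lemma 1 that, for $\lambda>1$ and fixed $F$,

$$\delta\to0,\qquad h^{2-2\lambda}\delta\to(2\beta+1)\Big(\frac{\mu}{2\lambda}\Big)^2\operatorname{var}X\in(0,\infty]. \tag{4}$$

Finally, define

$$x(\kappa)=\max\big\{x_*,\ 1-2\kappa+\sqrt{1+4\kappa^2}\big\}\quad(0\le\kappa<\infty),\qquad x(\infty)=x_* .$$

**Theorem 1.** *Let assumptions 1 and 2 hold, and let $n\to\infty$, $h\to0$ and $n\delta_h\to\kappa\in[0,\infty]$.*

*(i) If $x_0>x(\kappa)$, then (3) holds for all sufficiently large $n$.*

*(ii) If $\lambda>1$ and $0<x<x(\kappa)$, there are distributions $F_n$ with bounded, compactly supported densities such that $P_{F_n}(T_n>xm_n)>e^{-x}$ for all sufficiently large $n$.*

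Thus, for $\lambda>1$, the critical level is $e^{-x(\kappa)}$. It equals $e^{-2}\approx0.1353$ at $\kappa=0$ and reaches $e^{-x_*}$ at $\kappa\approx0.91$. If $m_n$ is bounded, then $h^{-\lambda}=O(\log n)$ and hence $\kappa=\infty$. Part (i) also covers $\lambda\le1$, for instance Cauchy errors, which lie outside the scope of (2). In that case $\kappa=\infty$ always.

The next two theorems describe the two obstructions. Let $\Gamma_k$ be a sum of $k$ independent standard exponential variables, and put $G_k(x)=P(\Gamma_k>kx)$.

**Theorem 2.** *Let assumptions 1 and 2 hold with $\lambda>1$, and let $n\to\infty$ and $h\to0$. For every $x>0$ with $x\ne1$,*

$$\sup_FP_F(T_n>xm_n)\to\sup_{k\ge1}G_k(x).$$

*The limit equals $e^{-x}$ if and only if $x\ge x_*$.*

**Theorem 3.** *Let assumptions 1 and 2 hold with $\lambda>1$, and let $n\to\infty$ and $h\to0$. Let $F$ be fixed, or more generally let it vary so that $\delta\to0$. Then, uniformly for $x$ in compact subsets of $(0,\infty)$,*

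$$P_F(T_n>xm_n)=e^{-x}\Big\{1-\delta(x-1)-\frac{x^2-2x}{4n}+o\Big(\delta+\frac1n\Big)\Big\}. \tag{5}$$

*Moreover, for any constants $c_n>0$,*

$$\sup_{x>0}|P_F(T_n>xc_n)-e^{-x}|\ge\frac{1+o(1)}{3e^2}\Big(\delta+\frac1{2n}\Big). \tag{6}$$

The $1/n$ term in (5) is the classical correction for the length of a uniform planar random walk (cf. Greenwood & Durand, 1955).

The proofs proceed in three steps. First we find the limit laws of $Q$ when $F$ varies with $n$, and we maximize their tails. This settles bounded $x$ unless $\delta\to0$. Next we prove a large deviation bound, which suffices when

$$y(x)=\delta x+x^2/n$$

is large compared with $\log x$. In the remaining cases $S$ is nearly two-dimensional. There we use a saddlepoint expansion in the plane and estimate the effect of the other coordinates by splitting the sample.

Throughout, $n\to\infty$ (possibly along a subsequence), $h\to0$, and $F$ may depend on $n$. The letters $C,c$ denote positive constants that do not depend on $n$, $h$ or $F$.

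### Step 1: limit laws and their tails

The first lemma builds on the observation of van Es & Uh (2005) that only frequencies near $1/h$ matter.

**Lemma 1.** *(a) For small $h$ and all $F$ we have $\delta\ge\delta_h\ge c\min(1,h^{2\lambda-2})$. If $\lambda>1$ and $F$ is fixed, then (4) holds.*

*(b) For fixed integers $p\ne q$, uniformly in $F$ and in unit vectors $w_i$,*

$$E\prod_{i\le p}\langle\xi,w_i\rangle\prod_{p<i\le p+q}\overline{\langle\xi,w_i\rangle}=O\big(\exp(-c_{p,q}h^{-\lambda})\big),\qquad c_{p,q}>0 .$$

*Proof.* Put $b=\mu h^{\lambda-1}/(2\lambda)$, and write a variable with law $\nu_h$ as $1/h-bD$. For $0\le u\le1$ and small $h$,

$$\Phi_K(u)^2\le C(1-u)^{2\beta},\qquad|\Phi_\psi(1/h)/\Phi_\psi(u/h)|^2\le Ce^{-c(1-u)h^{-\lambda}} .$$

The second bound follows from (1) on treating $u\ge1/2$ and $u<1/2$ separately. Substitute $u=1-bhs$. The density of $D$ is then proportional to a function that is at most $Cs^{2\beta}e^{-cs}$ and tends to $s^{2\beta}e^{-s}$. Hence it converges, with this domination, to the gamma density with shape $2\beta+1$.

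(b) By the Cauchy–Schwarz inequality and $|\Phi_g|\le|\Phi_\psi|$, the expectation is bounded in modulus by the $L_2(\nu_h^{p+q})$ norm of $\Phi_\psi(t_1+\dots+t_p-t_{p+1}-\dots-t_{p+q})$. Outside a set of measure $O(\exp(-ch^{-\lambda}))$, every $ht_i$ exceeds $1-1/(2p+2q)$. The argument of $\Phi_\psi$ is then at least $1/(2h)$ in modulus, and (1) applies.

(a) A shift of $Z$ conjugates $\Sigma$ by a unitary multiplication operator. So $\Sigma$ is a mixture of operators of norm $1-\delta_h$, which gives $\delta\ge\delta_h$. Since $\Sigma$ has kernel $\Phi_g(t-t')$,

$$\Delta:=1-\sum_ja_j^2=E\big[1-\cos\{b(D-D')(X-X')\}\big],$$

where primes denote independent copies. From $a_1^2\le\sum a_j^2\le\min(a_1,a_1^2+\delta^2)$ we get

$$\max(\delta,2\delta-2\delta^2)\le\Delta\le2\delta .$$

Let $F$ be fixed. If $\lambda>1$, then $b\to0$ and $\Delta\to0$. Further, $\Delta/b^2\to2(2\beta+1)\operatorname{var}X$, by dominated convergence if the variance is finite and by Fatou's lemma otherwise. This is (4). If $\lambda\le1$, then $b$ is bounded away from zero, and $\liminf\Delta>0$ because $\sup_{|t|\ge c}|\Phi_\psi(t)|<1$. Taking $Z=0$ gives the bound on $\delta_h$. $\square$

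Let $\rho=\rho(h)$ be the supremum of the moduli in lemma 1(b) over $F$, the $w_i$, and $p\ne q$ with $p+q\le3$. Then $\rho=o(\delta^2)$ uniformly in $F$. We also regard $H$ as a real space, with inner product $(u,v)=\Re\langle u,v\rangle$. For unit vectors $u,v$,

$$E(u,Y)(v,Y)=\tfrac12(\Sigma u,v)+O(\rho),\qquad E(u,Y)^2\le(\Sigma u,u). \tag{7}$$

For $d\ge1$, let $\Pi$ be the projection onto the complex span of $e_1,\dots,e_d$, and write

$$U=\Pi S,\qquad B=S-U,\qquad\eta_k=Y_k-\Pi Y_k .$$

Then $E\|\eta\|^2\le\delta$, and $E(u,\eta)^2\le a_{d+1}\le1/d$ for unit vectors $u$. Below, the symbols $\mathcal E,\mathcal E',\mathcal E_j$ stand for independent standard exponential variables.

**Lemma 2.** *If $a_j\to b_j$ for every $j$, then $Q$ converges in law to $W=1+\sum_jb_j(\mathcal E_j-1)$.*

*Proof.* Fix $d$. By (7) and the central limit theorem for bounded arrays, the variables $|\langle S,e_j\rangle|^2$, $j\le d$, converge jointly to the $b_j\mathcal E_j$. Moreover $E\|B\|^2\to1-\sum_{j\le d}b_j$, and

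$$\operatorname{var}\|B\|^2\le16/n+2E(\eta_1,\eta_2)^2\le16/n+2/d .$$

Now let $d\to\infty$. $\square$

The next lemma is the analogue for exponential variables of the theorem of Székely & Bakirov (2003), and its reduction to two weights follows their method. The range $x\ge3/2$ of the bound is covered by Roosta-Khorasani & Székely (2015). We give a proof because we need smaller $x$.

**Lemma 3.** *Let $W=1+\sum b_j(\mathcal E_j-1)$, where $b_1\ge b_2\ge\dots\ge0$ and $\sum b_j\le1$.*

*(a) If $x>1$, then $P(W\ge x)\le\sup_kG_k(x)$.*

*(b) If $x\ge x_*$, then $P(W\ge x)\le e^{-x}$. The inequality is strict if $x>x_*$ and $b_1<1$.*

*Proof.* The case $W=1$ is trivial. Otherwise $W$ has a continuous law and is a weak limit of finite sums $\sum b_j\mathcal E_j$ whose weights add up to one. For (a) it therefore suffices to maximize $P(W>x)$ over such sums with at most $N$ terms.

For two positive weights $a,b$ of $W$, let $p_{a,b}$ be the density of $W+a\mathcal E+b\mathcal E'$. Laplace transforms show that

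$$(\partial_a-\partial_b)P(W>x)=-(a-b)\,p_{a,b}'(x). \tag{8}$$

The density $p_{a,b}$ is log-concave and analytic on $(0,\infty)$. Its derivative is therefore positive before its unique mode and negative after it. With $W$ held fixed, the mode increases strictly with either subscript. Indeed, for $a>b$, the variable $a\mathcal E$ is distributed as $b\mathcal E$ plus an independent term that equals $0$ with probability $b/a$ and $a\mathcal E'$ otherwise. Adding this term makes the derivative positive at the old mode.

At a maximum, (8) shows that $x$ is the mode of $p_{a,b}$ whenever $a\ne b$. Hence the positive weights take at most two values. Suppose they take two values $a>b$. If $b$ occurred twice, then $p'_{b,b}(x)<0$, and replacing $(b,b)$ by $(b+s,b-s)$ with small $s>0$ would increase the probability. So we need only consider

$$W_r=(\Gamma_k+r\mathcal E)/(k+r),\qquad0\le r\le1 .$$

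Let $q$ be the density of $\Gamma_{k+1}+r\Gamma_2$, with independent terms. Let $m(r)$ be its mode, and put $M(r)=m(r)/(k+r)$. By (8), the derivative of $P(W_r>x)$ in $r\in(0,1)$ has the sign of $M(r)-x$. We claim that $M$ is strictly increasing.

The Laplace transform $(1+z)^{-k-1}(1+rz)^{-2}$ of $q=q(s)$ gives

$$rsq''+\{(1+r)s-r(k+1)\}q'+(s-k-r)q=0,\qquad(1-r)\partial_rq=\{sq+sq'-(k+2)q\}' .$$

Put $\ell=m-k-r$. At $s=m$, the first equation and its derivative read

$$rmq''=-\ell q,\qquad rmq'''+\{(1+r)m-rk\}q''+q=0 .$$

If $q''(m)=0$, then $q'''(m)\ne0$, which is impossible at a maximum. So $q''(m)<0$ and $\ell>0$, and $m$ is smooth in $r\in(0,1]$. Differentiating the equation for $\partial_rq$ gives $r(1-r)\partial_rq'=-(mq''+q)$ at the mode. As $m'=-\partial_rq'/q''$, we obtain

$$\frac{M'}M=\frac{\ell-r}{r(1-r)\ell}-\frac1{k+r}.$$

Since $M=1+\ell/(k+r)$, it follows that $M'$ has the sign of $M-M_0$, where $M_0(r)=1+r/(k+r^2)$. Now $M_0'>0$ on $(0,1)$. If $M\le M_0$ at some point, then $M-M_0$ would be negative and decreasing from there on. This contradicts $M(1)=M_0(1)=(k+2)/(k+1)$, and the claim follows.

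Consequently $P(W_r>x)\le\max\{G_k(x),G_{k+1}(x)\}$, which proves (a). It also follows that $G_{k+1}(x)\le G_k(x)$ for $x\ge(k+2)/(k+1)$.

For (b), note that $5/4<x_*<2$. We have $G_1(x_*)=G_2(x_*)=e^{-x_*}$, and for $k\ge3$,

$$G_k(x_*)\le G_3(x_*)=e^{-x_*}\,\frac{1+3x_*+9x_*^2/2}{(1+2x_*)^2}<e^{-x_*}.$$

The function $\phi(x)=x+\log P(W>x)$ is concave, since log-concavity is preserved by convolution and weak limits. It satisfies $\phi(0)=0$ and $\phi(x_*)\le0$, so $\phi\le0$ on $[x_*,\infty)$. If $\phi(x)=0$ for some $x>x_*$, concavity forces $\phi=0$ on $[0,x]$. Then $EW=1$ forces $\phi=0$ everywhere. Thus $\sum b_j^2=\operatorname{var}W=1$ and $b_1=1$. $\square$

*Proof of theorem 2.* For $x>1$, the upper bound follows from lemmas 2 and 3 by passing to subsequences along which all $a_j$ converge. For $x<1$ it is trivial, because $G_k(x)\to1$.

For the lower bound, fix $k$ and a bounded, compactly supported density $f_0$. Let $F_n$ have the density

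$$\frac1k\sum_{j=1}^kf_0(\cdot-jr_n),\qquad\text{where } r_nh^{\lambda-1}\to\infty. \tag{9}$$

In the notation of the proof of lemma 1, $\xi=e^{iX/h}e^{-ibDX}$ with $b\to0$. So the operator $\Sigma$ for $f_0$ differs by $o(1)$ in norm from the projection onto the constants. For (9) it therefore differs by $o(1)$ from the average of the projections onto the unit vectors $e^{itjr_n}$, $j\le k$. These vectors are asymptotically orthogonal, by the Riemann–Lebesgue lemma and the $L_1$ convergence of the density of $D$. Thus $a_1,\dots,a_k\to1/k$, and lemma 2 gives $P_{F_n}(Q>x)\to G_k(x)$ for every $x>0$.

The last assertion follows from lemma 3(b) and the fact that $G_2(x)=(1+2x)e^{-2x}>e^{-x}$ for $0<x<x_*$. $\square$

### Step 2: large deviations

Let $\Lambda(w)=\log Ee^{(w,Y)}\ge0$. Let $P_w$ be the law under which the observations are i.i.d., each tilted by $e^{(w,Y)-\Lambda(w)}$. For $\|w\|\le4$ this factor is at most $e^8$. We have

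$$dP/dP_w=\exp\{n\Lambda(w)-\sqrt n\,(w,S)\}. \tag{10}$$

**Lemma 4.** *There is an absolute constant $c_0\in(0,1/36]$ such that, for small $h$, all $F$ and $\|w\|\le4$,*

$$\Lambda(w)\le\|w\|^2/4-c_0(\delta\|w\|^2+\|w\|^4).$$

*Proof.* Write $w=ru$ with $\|u\|=1$, and put $\zeta=\langle\xi,u\rangle$. Then

$$Ee^{r\Re\zeta}=\sum_{p,q\ge0}\frac{(r/2)^{p+q}}{p!\,q!}E\zeta^p\bar\zeta^q .$$

We have $E|\zeta|^{2p}\le1-\delta$ for $p\ge1$. So the terms with $p=q$ add up to at most $I_0(r)-\delta r^2/4$, where $I_0(r)=\sum_p(r^2/4)^p/(p!)^2$. The other terms of degree two or three are $O(\rho r^2)$. Those of higher degree add up to $o(1)r^4$, by lemma 1(b) and dominated convergence. Multiplication by $e^{-rE\Re\zeta}$ removes the linear term at the cost of $O(\rho r^2)$. Hence, uniformly in $F$, $u$ and $r\le4$,

$$e^{\Lambda(w)}\le I_0(r)-\delta r^2/4+O(\rho r^2)+o(1)r^4 .$$

Use $I_0(r)\le e^{r^2/4}-r^4/64$ and $\rho=o(\delta)$, and take logarithms. $\square$

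We need the following consequence of the inequality of Bousquet (2002). Let $R$ be a sum of centred i.i.d. vectors of norm at most $b$ in a separable Hilbert space, and let $v\ge\sup_{\|u\|=1}E(u,R)^2+2bE\|R\|$. Then

$$P(\|R\|\ge E\|R\|+r)\le\exp\Big\{-\frac r{2b}\log\Big(1+\frac{br}v\Big)\Big\},\qquad r>0. \tag{11}$$

**Lemma 5.** *Let $d\ge1$, $x\ge1$ and $w\in\Pi H$ with $\|w\|\le\min(4,3\sqrt{x/n})$. For $I\subset\{1,\dots,n\}$ put $B_I=n^{-1/2}\sum_{k\in I}\eta_k$. There is an absolute constant $C_0$ such that, with*

$$L=C_0(\delta+\rho x+a_{d+1}x^2/n),\qquad v=C_0\big(a_{d+1}+\sqrt{\delta/n}\big),$$

*we have for $L\le s\le4n$*

$$P_w(\|B_I\|^2\ge s)\le\exp\Big\{-\frac{\sqrt{ns}}8\log\Big(1+\frac{\sqrt{s/n}}v\Big)\Big\}\le\exp\Big\{-\frac s{16}\log\Big(1+\frac2v\Big)\Big\}.$$

*Proof.* Let $u$ be a unit vector orthogonal to $\Pi H$, so that $(\Sigma w,u)=0$. Expanding the exponential and using (7),

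$$|E_w(u,\eta)|\le\big|E(u,Y)(e^{(w,Y)}-1)\big|\le C\big(\rho\|w\|+a_{d+1}^{1/2}\|w\|^2\big).$$

Thus $\|E_wB_I\|^2\le C(\rho x+a_{d+1}x^2/n)$.

The sum $R=B_I-E_wB_I$ has terms of norm at most $2/\sqrt n$. It satisfies $E_w\|R\|^2\le e^8\delta$, and $E_w(u,R)^2\le e^8a_{d+1}$ for all unit vectors $u$. For large $C_0$ we therefore have $\|E_wB_I\|+E_w\|R\|\le\sqrt s/2$, and (11) with $r=\sqrt s/2$ gives the first bound. The second follows from the concavity of the logarithm. $\square$

**Lemma 6.** *There are absolute constants $C$ and $d$ such that, for large $n$, small $h$, all $F$ and all $x\ge1$,*

$$P(Q>x)\le Cx^d\exp\{-x-2c_0y(x)\}.$$

*Proof.* Since $Q\le4n$, we may assume $x\le4n$. Take $d$ and $n$ so large, and $h$ so small, that in lemma 5 we have $\log(1+2/v)\ge48$ and $3L\le3C_0+2c_0y(x)$.

Choose an $x^{-1/2}$-net of the unit sphere of $\Pi H$ with at most $(9x)^d$ points. Suppose that $Q>x$, and put $j=\lfloor\min(\|B\|^2,x)\rfloor$. Then $\|U\|^2\ge(x-j-1)_+$. So some point $u$ of the net satisfies

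$$(u,U)\ge\Big(1-\frac1{2x}\Big)\|U\|\ge\sqrt z,\qquad z=(x-j-2)_+ .$$

For fixed $j$ and $u$, take $w=2\sqrt{z/n}\,u$. By (10) and lemmas 4 and 5,

$$P\big((u,U)\ge\sqrt z,\ \|B\|^2\ge j\big)\le e^{n\Lambda(w)-2z}P_w(\|B\|^2\ge j)\le e^{-z-4c_0y(z)}e^{3L-3j}.$$

The derivative of $z+4c_0y(z)$ is at most $2$ on $[0,4n]$. The right side is therefore at most $C\exp\{-x-2c_0y(x)-j\}$. Sum over $j$ and $u$. $\square$

### Step 3: the nearly two-dimensional case

In this step we assume $\delta\to0$ and take $d=1$. We identify $\Pi H$ with $\mathbb C=\mathbb R^2$ and put $\zeta=\langle\xi,e_1\rangle$. Since $|\zeta|\le1$ and $E|\zeta|^2=1-\delta$, lemma 1(b) shows that $\zeta$ converges in law, with all moments, to the uniform distribution on the unit circle.

**Lemma 7.** *For each $\theta_0>0$, $\limsup_n\sup_{|\theta|\ge\theta_0}|Ee^{i(\theta,\zeta)}|<1$.*

*Proof.* On bounded sets of $\theta$ this follows from the convergence in law. For large $\theta$, write $\zeta=z(X/h)$, where $z(s)=\int e^{ihts}\,\overline{e_1(t)}\,d\nu_h(t)$. For $j\le3$ we have $|z^{(j)}|\le1$ and

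$$|z^{(j)}-i^jz|\le\|(ht)^j-1\|=o(1).$$

Hence $\phi(s)=(\theta/|\theta|,z(s))$ satisfies $\phi'^2+\phi''^2=|z|^2+o(1)$, uniformly in $s$ and $\theta$.

Divide the line into intervals of length $1/8$, and call an interval good if $|z|\ge1/2$ somewhere on it. For large $n$, one of $|\phi'|$ and $|\phi''|$ is at least $1/5$ throughout each good interval. The integral of $e^{i|\theta|\phi}$ over that interval is then $O(|\theta|^{-1/2})$, by partial integration in the first case and by van der Corput's lemma in the second.

The other intervals contain $X/h$ with probability at most $P(|\zeta|<1/2)\le4\delta/3$. Replacing the density of $X/h$ by its averages over the intervals changes it in $L_1$ by at most $2\sup_{|s|\le h}\|\psi(\cdot+s)-\psi\|_1=o(1)$. So $|Ee^{i(\theta,\zeta)}|\le C|\theta|^{-1/2}+o(1)$, uniformly for $|\theta|\ge1$. $\square$

Let $V$ be independent of the sample, with a fixed $C^\infty$ density supported in the unit disc. Let $k_n$ be the density of $n^{-2}V$, and put

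$$\tilde U=U+n^{-2}V,\qquad\tilde Q=|\tilde U|^2+\|B\|^2 .$$

Then $|\tilde Q-Q|\le5n^{-3/2}$. Let $p$ be the density of $\tilde U$, and let $\varphi_\gamma(a)=(\pi\gamma)^{-1}e^{-|a|^2/\gamma}$. The next lemma uses the saddlepoint method of Daniels (1954).

**Lemma 8.** *(a) Let $w\to0$ in $\mathbb R^2$ and $m/n\to\gamma\in(0,1]$. Under $P_w$, the density of $n^{-1/2}\sum_{k\le m}(\zeta_k-E_w\zeta)+n^{-2}V$ converges uniformly to $\varphi_\gamma$.*

*(b) Uniformly for $s=|a|^2\le n^{3/4}$,*

$$\pi p(a)=\exp\Big\{-s-\delta(s-1)-\frac{s^2-4s+2}{4n}+o\big(y(1+s)\big)\Big\}. \tag{12}$$

*Proof.* (a) We use Fourier inversion. The tilt changes the law of $\zeta$ by $o(1)$ in total variation, so lemma 7 holds under $P_w$ as well. The frequencies $|\theta|\ge\theta_0\sqrt n$ therefore contribute $O(n^4e^{-cn})$. If $\theta_0$ is small, then on the remaining set the integrand is bounded by $e^{-c|\theta|^2}$, and the characteristic function converges to that of $\varphi_\gamma$.

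(b) Take $m=n$. Let $\kappa_j(\theta)$ be the cumulants of $(\theta,\zeta)$ under $P_w$. Since $\zeta$ is bounded, Taylor expansion shows that for $|\theta|\le\theta_0\sqrt n$ the characteristic function in (a) equals

$$e^{-\kappa_2(\theta)/2}\Big\{1-\frac{i\kappa_3(\theta)}{6\sqrt n}+\frac{\kappa_4(\theta)}{24n}-\frac{\kappa_3(\theta)^2}{72n}\Big\}+O\big(n^{-3/2}e^{-c|\theta|^2}\big).$$

Here $\kappa_2\to|\theta|^2/2$, $\kappa_3\to0$ and $\kappa_4\to-3|\theta|^4/8$, and the odd term integrates to zero. So the density in (a) takes at the origin the value

$$\pi^{-1}\{\det(2\Lambda''(w))\}^{-1/2}\{1-1/(2n)+o(1/n)\}, \tag{13}$$

where $\Lambda$ is now restricted to $\mathbb R^2$.

Under $P$, the covariance matrix of $\zeta$ is $(1-\delta)/2$ times the identity, up to $O(\rho)$. Its third cumulants are $O(\rho)$. Hence, as $w\to0$,

$$\Lambda(w)=\frac{1-\delta}4|w|^2-\frac{|w|^4}{64}+R(w),\qquad R(0)=0,\quad R'(0)=0,\quad R''(w)=O(\rho)+o(|w|^2).$$

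The equation $\Lambda'(w)=a/\sqrt n$ thus has a solution $w=w(a)$ with $|w|^2=(4+o(1))s/n$. This solution maximizes $\sqrt n(w,a)-n\Lambda(w)$, and the maximum is

$$J(a)=\frac s{1-\delta}+\frac{s^2}{4n}+O(\rho s)+o(s^2/n).$$

For the lower bound here, insert $w=2a/\{(1-\delta)\sqrt n\}$. For the upper bound, evaluate at $w(a)$ and bound the linear and quadratic terms together by $s/(1-\delta)$. Further,

$$\{\det(2\Lambda''(w))\}^{-1/2}=\exp\{\delta+s/n+o(\delta+s/n)\}.$$

On the support of $k_n(a-U)$ we have $|U-a|\le n^{-2}$. So by (10), for any event $\mathcal A$ determined by the sample,

$$E[k_n(a-U)1_{\mathcal A}]=e^{-J(a)+O(n^{-3/2})}E_{w(a)}[k_n(a-U)1_{\mathcal A}]. \tag{14}$$

Take $\mathcal A$ to be the whole space. The left side is then $p(a)$. Since $E_{w(a)}U=a$, the last expectation is (13). This gives (12). $\square$

We shall use the decomposition

$$P(\tilde Q>x)=P(|\tilde U|^2>x)+R_n,\qquad R_n=P\big(0\le x-|\tilde U|^2<\|B\|^2\big). \tag{15}$$

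*Proof of theorem 3.* As $|\tilde Q-Q|=o(1/n)$, it suffices to prove (5) for $\tilde Q$, with $x=x_n$ converging to a limit in $(0,\infty)$. Integrating (12) over $|a|^2\le x$ gives

$$P(|\tilde U|^2>x)=e^{-x}\Big\{1-\delta x-\frac{x^2-2x}{4n}\Big\}+o\Big(\delta+\frac1n\Big).$$

It remains to show that $R_n=\delta e^{-x}+o(\delta)$.

Fix $\gamma\in(0,1/2)$. Split the sample into a first block of size $m=\lfloor(1-\gamma)n\rfloor$ and the rest, and write $U=U_1+U_2$ and $B=B_1+B_2$ accordingly. For fixed $r>0$ put

$$R^{(i)}(r)=P\big(0\le x-|\tilde U|^2<r^2\|B_i\|^2\big),\qquad i=1,2 .$$

The annulus $\{a:0\le x-|a|^2<t\}$ has area at most $\pi t$. Conditioning on the second block and applying lemma 8(a) to the first, we get $R^{(2)}(r)\le3r^2\gamma\delta$ for large $n$.

Now condition on the first block. Let $\Psi(u)$ be $\pi$ times the average of $\varphi_\gamma(a-u)$ over the circle $|a|^2=x$. By lemma 8(a), the conditional probability that $\tilde U$ lies in the annulus is $t\Psi(U_1)+o(1)t+O(t^2)$, uniformly in $t$ and $U_1$. Since $E\|B_1\|^4\le3\delta^2+4\delta/n=o(\delta)$,

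$$R^{(1)}(r)=r^2E\big[\|B_1\|^2\Psi(U_1)\big]+o(\delta).$$

For fixed $\theta$, put $\chi_k=\exp\{i(\theta,\zeta_k-E\zeta)/\sqrt n\}$. Then

$$E\big[\|B_1\|^2e^{i(\theta,U_1)}\big]=\frac mn(E\chi)^{m-1}E\big[\|\eta\|^2\chi\big]+\frac{m(m-1)}n(E\chi)^{m-2}E\big[(\eta_1,\eta_2)\chi_1\chi_2\big].$$

Expanding $\chi$ and using (7), we have $|E(u,\eta)\chi|=O(\rho/\sqrt n+\sqrt\delta/n)$, uniformly over unit vectors $u$. So the second term is $O(\rho^2+\delta/n)=o(\delta)$. As $E\|\eta\|^2\sim\delta$, the first term is $(1-\gamma)\delta e^{-(1-\gamma)|\theta|^2/4}+o(\delta)$.

Thus, under the probability measure with density proportional to $\|B_1\|^2$, the law of $U_1$ converges to that with density $\varphi_{1-\gamma}$. Since $\int\Psi\varphi_{1-\gamma}=e^{-x}$, we conclude that

$$R^{(1)}(r)=r^2(1-\gamma)\delta e^{-x}+o(\delta).$$

With $\vartheta=\gamma^{1/4}$, the triangle inequality gives

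$$R^{(1)}(1-\vartheta)-R^{(2)}(1/\vartheta)\le R_n\le R^{(1)}(1+\vartheta)+R^{(2)}(1+1/\vartheta).$$

Divide by $\delta$, let $n\to\infty$, and then let $\gamma\to0$. This proves (5).

By (5),

$$P(Q>1)^2-P(Q>2)=e^{-2}\{\delta+1/(2n)\}(1+o(1)).$$

The left side vanishes for every exponential law, whatever its mean. So it is at most three times the Kolmogorov distance from the law of $Q$ to any such law. This proves (6). $\square$

**Lemma 9.** *If $x=x_n\to\infty$ and $y=y(x)=O(\log x)$, then $P(Q>x)\le\exp\{-x-y/5+o(y)\}$.*

*Proof.* The hypotheses imply that $\delta\to0$ and $\delta y\le y^2/x\to0$. They also imply that $x=O(\sqrt{n\log n})$ and $\delta+1/n=o(y)$. In particular it suffices to treat $\tilde Q$.

For $x\le s\le n^{3/4}$ and large $n$, the exponent in (12) is at most $-s-y/5$. By lemma 6, $P(|\tilde U|^2>n^{3/4})\le\exp(-n^{3/4}/2)$. Since $1/n\le y=O(\log n)$, it follows that

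$$P(|\tilde U|^2>x)\le e^{-x-y/5}(1+o(y)).$$

Next,

$$R_n=\int_{|a|^2\le x}E\big[k_n(a-U)1\{\|B\|^2>t\}\big]\,da,\qquad t=x-|a|^2 .$$

Split the sample into two halves. If $\|B\|^2>t$, then $\|B_i\|^2>t/4$ for one of them. Apply (14) to this event, condition on that half, and bound the density coming from the other half by lemma 8(a). The integrand is then at most

$$Ce^{-J(a)}\max_{i=1,2}P_{w(a)}(\|B_i\|^2>t/4).$$

For $s=|a|^2\le x$ and large $n$ we have $J(a)\ge s+y(s)/5\ge x+y/5-2t$.

Now use lemma 5 with $d=1$. Since $a_2\le\delta$ and $\rho=o(\delta^2)$, we have $L\le C\delta(1+y)\to0$ and $v\le C(\delta+1/n)$. For $4L\le t\le x$, the first bound of that lemma shows that the last probability is at most $\exp\{-c\min(t/v,\sqrt{nt})\}$. Because $v\to0$ and $x=o(n)$, half of this exponent absorbs the factor $e^{2t}$. Therefore

$$R_n\le Ce^{-x-y/5}\Big(4Le^{8L}+\int_0^\infty e^{-(c/2)\min(t/v,\sqrt{nt})}\,dt\Big)\le Ce^{-x-y/5}\Big(L+v+\frac1n\Big).$$

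The last bracket is $o(y)$, and (15) finishes the proof. $\square$

### Proof of theorem 1

(i) Suppose the assertion fails. Then, along a subsequence, there are $F_n$ and $x_n\ge x_0$ with $P_{F_n}(Q>x_n)>e^{-x_n}$. We may assume that $x_n\to x\in[x_0,\infty]$, that $a_j\to b_j$ for all $j$, and that $y(x_n)/\log x_n$ and $n\delta$ have limits in $[0,\infty]$. Each of the following four cases gives a contradiction.

*Case 1: $x<\infty$ and $b_1<1$.* By lemmas 2 and 3, $\limsup P(Q>x_n)\le P(W\ge x)<e^{-x}$.

*Case 2: $x<\infty$ and $b_1=1$.* Here $\delta\to0$, so $\lambda>1$ by lemma 1(a). Theorem 3 gives

$$n\{1-e^{x_n}P(Q>x_n)\}=n\delta(x-1)+\frac{x^2-2x}4+o(n\delta+1). \tag{16}$$

We have $x>1$ and $\lim n\delta\ge\kappa$. If $n\delta\to\infty$, the right side is eventually positive. Otherwise $\kappa<\infty$, and the limit of the right side is at least $\kappa(x-1)+(x^2-2x)/4$. The larger root of this quadratic is $1-2\kappa+\sqrt{1+4\kappa^2}<x$, so again the right side is eventually positive.

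*Case 3: $x=\infty$ and $y(x_n)/\log x_n\to\infty$.* By lemma 6, $e^{x_n}P(Q>x_n)\to0$.

*Case 4: $x=\infty$ and $y(x_n)=O(\log x_n)$.* By lemma 9, $P(Q>x_n)<e^{-x_n}$ for large $n$.

(ii) If $x<x_*$, take (9) with $k=2$. The probability then tends to $G_2(x)>e^{-x}$.

If $x_*\le x<x(\kappa)$, then $\kappa<\infty$. Let $F_n$ be uniform on $[0,h/n^2]$. Its operator $\Sigma$ is within $2/n^2$ in norm of the one for $Z=0$, so $n\delta\to\kappa$. Formula (16) applies with $x_n=x$, and its right side tends to $\kappa(x-1)+(x^2-2x)/4<0$. $\square$

*Remark 1.* Fix $\alpha_0<e^{-2}$. Since $x(\kappa)\le2$, theorem 1(i) and a subsequence argument give $n_0$ and $h_0$, depending only on $\alpha_0$, $K$ and $\psi$, such that

$$P_F\big(\|\hat f_n-K_h*F\|_2^2\le m_n\log(1/\alpha)\big)\ge1-\alpha$$

for all $n\ge n_0$, $h\le h_0$, $\alpha\le\alpha_0$ and all $F$. This is a confidence ball for $K_h*F$ with a non-random radius. For any class $\mathcal F$ of distributions, rejecting when the ball contains no $K_h*F$ with $F\in\mathcal F$ is a test of $\mathcal F$ of size at most $\alpha$. Because $Q\le4n$, the restriction $n\ge n_0$ can be dropped when $\alpha\le\min(\alpha_0,e^{-4n_0})$.

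*Remark 2.* The proof does not give numerical values for $n_0$ and $h_0$. It also does not decide whether (3) holds at the boundary $x_0=x(\kappa)$.

## 3. Two examples

Take standard normal errors and the sinc kernel, so that $\lambda=\mu=2$ and $\beta=0$. For fixed $F$ with finite variance, (4) gives $\delta\sim h^2\operatorname{var}X/4$.

The first example concerns the norming constant. Holzmann & Boysen (2006) state (2) with the closed-form constant $c_n=he^{1/h^2}/(2\pi n)$, which equals $m_n\{1-h^2/2+o(h^2)\}$. If $nh^2\to\infty$, then (5) yields

$$P_F(T_n>xc_n)=e^{-x}\Big[1+\frac{h^2}4\{2x-(x-1)\operatorname{var}X\}+o(h^2)\Big].$$

When $\operatorname{var}Z\le1$, this eventually exceeds $e^{-x}$ for every fixed $x>0$. So $m_n$ cannot be replaced by $c_n$ in theorem 1(i). For the pointwise error, van Es & Gugushvili (2008b) observed in simulations that the exact integral often works better than its asymptotic form.

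The simulations of Holzmann & Boysen (2006) use a Laplace signal, for which $\operatorname{var}X=3$. The term of order $h^2$ then vanishes at $x=3$, that is, at the level $e^{-3}\approx0.05$. This is consistent with the good fit they report in the upper tail, but it is special to that variance.

The second example concerns the sample size. Let $n=3$, fix $F$, and let $h\to0$. Then $\delta\to0$, so $Q$ converges in law to $R^2/3$, where $R$ is the length of a sum of three independent uniform unit vectors in the plane. By Borwein *et al.* (2012), $R$ has on $(0,3)$ the density

$$\frac{2\sqrt3}\pi\,\frac r{3+r^2}\;{}_2F_1\Big(\frac13,\frac23;1;\frac{r^2(9-r^2)^2}{(3+r^2)^3}\Big).$$

The hypergeometric factor is at least one. Therefore

$$\lim_{h\to0}P_F(T_3>m_3\log10)\ge\frac{\sqrt3}\pi\log\frac4{1+\log10}>0.105 .$$

At the 10% level, the condition $n\ge n_0$ in remark 1 thus cannot be omitted.
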